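\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\noise}{\mathsf{noise}_{\Hid}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Nat}{\mathbb{N}}

\title{A Short Proof that LTL Synthesis with Privacy\\ Is 2EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{synthesis with privacy}, a system has to satisfy a specification while an observer, from whom some signals are hidden, remains unable to evaluate a \emph{secret}. The hidden signals are chosen once, subject to a budget. Kupferman, Leshkowitz, and Shamash Halevy proved that the problem is 2EXPTIME-complete when the specification and the secret are given in LTL. Their upper bound relies on Safra--Piterman determinization and on an algorithm for parity games.

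We give a proof that replaces both by one induction. A single pair of sets, updated as the word is read, either settles whether a B\"uchi automaton accepts, or points at every late step to a state that may be ignored. This lets us solve the synthesis game by recursion on the number of states that are not yet ignored. The only results that the upper bound takes for granted are K\"onig's lemma and the translation of LTL to nondeterministic B\"uchi automata. For the lower bound we keep the original reduction from LTL realizability.
\end{abstract}

\section{Introduction}

In \emph{synthesis}, one is given a specification of how a system should respond to its inputs, and has to construct a system that meets it in every environment \cite{PR89}. A correct system may still disclose too much to someone who watches it. Kupferman and Leshkowitz \cite{KL22} therefore added \emph{secrets} to the problem: properties whose truth value should remain unknown. Kupferman, Leshkowitz, and Shamash Halevy \cite{KLS25} studied secrets that are kept from a third party, who sees the whole interaction except for a set $\Hid$ of hidden signals. Each signal has a cost, and $\Hid$ has to fit a given budget. The main theorem of their paper \cite[Theorem~3.4]{KLS25} states that, for specifications and secrets in LTL, deciding whether a suitable system and set $\Hid$ exist is 2EXPTIME-complete.

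The lower bound is a short reduction from LTL realizability. For the upper bound, the proof in \cite{KLS25} builds a nondeterministic automaton that guesses alternative values for the hidden signals, determinizes it \cite{Saf88,Pit07}, and solves the resulting parity game \cite{CJKLS17}. Almost all of the work lies in the last two steps, which are cited.

There are other ways to carry out these steps. Determinization can be based on split trees or profiles instead of Safra trees \cite{FKVW13,LP19}, in which case one still maintains an ordered family of sets together with a record of their ages. The Safraless procedure of Kupferman and Vardi \cite{KV05}, which \cite{KLS25} uses for a variant with certificates, avoids determinization in the algorithm, but uses it to bound the ranks on which the algorithm depends. Henzinger and Piterman \cite{HP06} solve games with a nondeterministic parity automaton whose states are sequences of pairs of sets, and justify this by showing that it simulates a deterministic one.

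We prove the theorem with one pair of sets $B\subseteq C$ and an induction. The set $C$ follows some runs of a B\"uchi automaton, and $B$ follows those among them that have recently visited an accepting state. If $C$ becomes empty infinitely often, there is no accepting run. Otherwise, if $B$ catches up with $C$ infinitely often, there is one. In the remaining case, $C\setminus B$ is eventually always nonempty, and every accepting run eventually avoids it. We may then delete $C\setminus B$, and face the same question with fewer states at each step. This is the \emph{peeling lemma} (Lemma~\ref{peel}). The deleted states depend only on the past, so the same induction applies to games (Lemma~\ref{games}). Both lemmas are proved in full. They involve no trees, no ordering or renaming of sets, and no appeal to a determinacy theorem.

The ingredients have clear ancestors. The pair $(B,C)$ is the breakpoint construction of Miyano and Hayashi \cite{MH84}. Its two events correspond to the removal and the marking of a node in a Safra tree \cite{Saf88}, and $C\setminus B$ resembles the set of states hosted by that node \cite{Sch09,LP19}. Reducing the width of a run graph one unit at a time comes from rank-based complementation \cite{Kla91,KV01}, where the deleted vertices depend on the future of the word. The nested fixed point in Lemma~\ref{games} is the usual one for three priorities \cite{EJ91}, and the formula in Lemma~\ref{nbw} is the one used for certified privacy in \cite[Section~5]{KLS25}. Our contribution is the online form of the width reduction, which we have not seen elsewhere, and the proof that results from it. The finer complexity results of \cite{KLS25} are not reproved here.

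\section{Preliminaries}

\subsection{Synthesis}

Let $I$ and $O$ be disjoint finite sets of input and output signals, and let $\Sigma=2^{I\cup O}$. An \emph{$(I/O)$-transducer} $\T$ has a finite set $S$ of states, an initial state $s_0$, a transition function $\eta:S\times 2^I\to S$, and a labeling $\tau:S\to 2^O$. On inputs $i_0,i_1,\ldots\in 2^I$ it visits the states $s_{j+1}=\eta(s_j,i_j)$ and generates the \emph{computation} whose $j$-th letter is $i_j\cup\tau(s_{j+1})$. It \emph{realizes} a language, or an LTL formula, if all its computations belong to the language, or satisfy the formula.

\subsection{Synthesis with privacy}

For $\Hid\subseteq I\cup O$ and $w\in\Sigma^\omega$, let $\noise(w)$ consist of the words that agree with $w$, at all times, on the signals outside $\Hid$. An LTL formula $\psi$ is \emph{$\Hid$-hidden in $w$} if $\noise(w)$ contains a word that satisfies $\psi$ and a word that does not.

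An instance of the problem consists of $I$ and $O$, LTL formulas $\varphi$ (the specification) and $\psi$ (the secret) over $I\cup O$, a function $\cost:I\cup O\to\Nat$, and a budget $b\in\Nat$. We call $\zug{\varphi,\psi,\cost,b}$ \emph{realizable with privacy} if there are a set $\Hid$ with $\sum_{p\in\Hid}\cost(p)\le b$ and a transducer $\T$ such that $\T$ realizes $\varphi$ and $\psi$ is $\Hid$-hidden in every computation of $\T$.

\subsection{Automata and LTL}

A \emph{nondeterministic B\"uchi word automaton} (NBW) is a tuple $\A=\zug{\Sigma,Q,q_0,\delta,\alpha}$, with $q_0\in Q$, $\delta:Q\times\Sigma\to 2^Q$, and $\alpha\subseteq Q$. A \emph{run} on $\sigma_0\sigma_1\cdots$ is a sequence $q_0,q_1,\ldots$ with $q_{j+1}\in\delta(q_j,\sigma_j)$ for all $j$. The language $L(\A)$ consists of the words with a run that visits $\alpha$ infinitely often. For $C\subseteq Q$, we write $\delta(C,\sigma)=\bigcup_{q\in C}\delta(q,\sigma)$.

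We use two classical facts about LTL, one for each bound.

\begin{fact}[\cite{VW94}]\label{vw}
Given an LTL formula $\xi$ over a set $P$ of signals, one can construct, in time $2^{O(|\xi|+|P|)}$, an NBW with $2^{O(|\xi|)}$ states that accepts exactly the words over $2^P$ that satisfy $\xi$.
\end{fact}

\begin{fact}[\cite{PR89,Ros92}]\label{hard}
Deciding whether some $(I/O)$-transducer realizes a given LTL formula is 2EXPTIME-hard.
\end{fact}

\section{Solving Synthesis with Privacy}

We first express the requirement on a single computation by an NBW. We then decide realizability for NBWs, and conclude with the main theorem.

\begin{lem}\label{nbw}
Given $\varphi$, $\psi$, and $\Hid$, one can construct, in time $2^{O(|\varphi|+|\psi|+|I|+|O|)}$, an NBW $\A_\Hid$ with $2^{O(|\varphi|+|\psi|)}$ states that accepts $w\in\Sigma^\omega$ iff $w\models\varphi$ and $\psi$ is $\Hid$-hidden in $w$.
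\end{lem}

\begin{proof}
Let $\Hid'$ be a fresh copy of $\Hid$, and let $\psi'$ be $\psi$ with every signal in $\Hid$ replaced by its copy. Since $w\in\noise(w)$, the secret is $\Hid$-hidden in $w$ iff some word in $\noise(w)$ disagrees with $w$ on $\psi$. So $w$ should be accepted iff it can be extended by values for $\Hid'$ to a word that satisfies $\varphi\wedge(\psi\leftrightarrow\neg\psi')$. Apply Fact~\ref{vw} to this formula, and erase the signals in $\Hid'$ from the letters on the transitions.
\end{proof}

\subsection{Peeling the runs of an automaton}

Fix an NBW $\A=\zug{\Sigma,Q,q_0,\delta,\alpha}$ with $n$ states. A \emph{board} $\M=\zug{V,\rho,\lambda}$ consists of a finite set $V$ of \emph{positions}, a function $\rho:V\times\Sigma\to V$, and a labeling $\lambda:V\to 2^Q$. The label lists the states that are not ignored. A pair $(v,\sigma)$ is a \emph{move} from $v$ to $\rho(v,\sigma)$.

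A position $v_0$ and a word $w=\sigma_0\sigma_1\cdots$ determine a path $v_{j+1}=\rho(v_j,\sigma_j)$. A \emph{thread} along this path is a sequence of states $r_t,r_{t+1},\ldots$, starting at an arbitrary time $t\ge0$, such that
\[
r_j\in\lambda(v_j)\quad\text{and}\quad r_{j+1}\in\delta(r_j,\sigma_j)\qquad\text{for all } j\ge t.
\]
We call finite sequences of this kind \emph{segments}. The word $w$ is \emph{good from $v_0$} if some thread visits $\alpha$ infinitely often. Since threads may start late, goodness does not depend on any finite part of the path: for every $j$, the word $w$ is good from $v_0$ iff $\sigma_j\sigma_{j+1}\cdots$ is good from $v_j$.

From $\M$ we define the \emph{peeled board} $\M'$. Its positions are the triples $(v,B,C)$ with $v\in V$ and $B\subseteq C\subseteq\lambda(v)$, so there are at most $3^n|V|$ of them. The label of $(v,B,C)$ is
\[
\lambda(v)\setminus(C\setminus B).
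\]
To move from $(v,B,C)$ on a letter $\sigma$, compute
\[
v'=\rho(v,\sigma),\qquad C'=\delta(C,\sigma)\cap\lambda(v'),\qquad B'=C'\cap(\delta(B,\sigma)\cup\alpha).
\]
\begin{itemize}
\item If $C'=\varnothing$, the move is \emph{red} and leads to $(v',\varnothing,\lambda(v'))$.
\item If $B'=C'\neq\varnothing$, the move is \emph{green} and leads to $(v',\varnothing,C')$.
\item Otherwise, the move is \emph{uncolored} and leads to $(v',B',C')$.
\end{itemize}
If $B=C$, then $B'=C'$ and the move is colored. Hence,
\begin{equation}\label{shrink}
\text{if a move from $(v,B,C)$ is uncolored, the label of $(v,B,C)$ is a proper subset of $\lambda(v)$.}
\end{equation}

\begin{lem}[Peeling]\label{peel}
Let $u=(v,B,C)$ be a position of $\M'$, and consider the path of a word $w$ from $u$. Then $w$ is good from $v$ in $\M$ iff both of the following hold.
\begin{enumerate}
\item The path has finitely many red moves.
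\item The path has infinitely many green moves, or $w$ is good from $u$ in $\M'$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(v_j,B_j,C_j)$ be the position at time $j$. Assume first that $(r_j)_{j\ge t}$ is a thread in $\M$ that visits $\alpha$ infinitely often. If $r_j\in C_j$, then the next move is not red and $r_{j+1}\in C_{j+1}$. A red move at a time $j\ge t$ puts $r_{j+1}$ in $C_{j+1}=\lambda(v_{j+1})$, so it is the last red move. This proves the first condition.

For the second, suppose that there are also finitely many green moves, and increase $t$ so that all moves from time $t$ on are uncolored. If the thread ever enters $C_j$, it stays there, enters $B_j$ by its next visit to $\alpha$, and stays in $B_j$ from then on. Whether this happens or not, a suffix of the thread avoids the sets $C_j\setminus B_j$. This suffix is a thread in $\M'$, so $w$ is good from $u$.

For the other direction, note that every thread in $\M'$ is a thread in $\M$. So we only need to consider a path with finitely many red moves and infinitely many green ones. Let $t_1<t_2<\cdots$ be the times at which green moves end, after all red moves. Then $B_{t_\ell}=\varnothing$ and $C_{t_\ell}\neq\varnothing$ for all $\ell$. By induction on $j$, for $t_\ell\le j<t_{\ell+1}$, every state in $C_j$ is reached from $C_{t_\ell}$ by a segment in $\M$, and every state in $B_j$ is reached by such a segment that visits $\alpha$ after time $t_\ell$. The same holds for the sets $C'$ and $B'$ computed in the green move that ends at time $t_{\ell+1}$, and both of them equal $C_{t_{\ell+1}}$. Thus, every state in $C_{t_{\ell+1}}$ is reached from some state in $C_{t_\ell}$ by a segment that visits $\alpha$ after time $t_\ell$. As these sets are finite and nonempty, K\"onig's lemma gives an infinite concatenation of such segments. It is a thread that visits $\alpha$ infinitely often.
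\end{proof}

\subsection{Solving games by peeling}

A \emph{game} is a board in which some moves are designated as \emph{exits}, each marked \emph{won} or \emph{lost}. A play starts at a given position. In each round the environment chooses $i\in2^I$, the system answers with $o\in2^O$, and the move on the letter $i\cup o$ is taken. If this move is an exit, the play stops, and the system wins iff the exit is marked won. If the play never stops, the system wins iff the generated word is good from the starting position. The environment wins all other plays.

A strategy of the system has \emph{finite memory} if its answer depends only on the current input and on a memory with finitely many values, updated in each round. By also storing the last output, such a strategy becomes a transducer.

A game is \emph{$k$-narrow} if every move that is not an exit starts at a position whose label has fewer than $k$ states.

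\begin{lem}\label{games}
For a $k$-narrow game $\G$ with $m$ positions, one can compute a set $\Win(\G)$ such that the system has a finite-memory winning strategy from every position in $\Win(\G)$, and the environment has a winning strategy from every other position.

The computation takes time polynomial in $3^nm$ and $|\Sigma|$, apart from, when $k>0$, at most $(3^nm+1)^2$ recursive calls on $(k-1)$-narrow games with at most $3^nm$ positions.
\end{lem}

\begin{proof}
We use induction on $k$. If $k=0$, all moves are exits, and $\Win(\G)$ consists of the positions $v$ such that for every $i$ there is $o$ for which $(v,i\cup o)$ is marked won.

Let $k>0$, let $\M$ be the board of $\G$, and let $U$ be the set of positions of $\M'$. For $X,Y\subseteq U$, define a game $\G(X,Y)$ on $\M'$ as follows. If $(v,\sigma)$ is an exit of $\G$, then every move $((v,B,C),\sigma)$ is an exit with the same mark. Among the other moves,
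\begin{itemize}
\item each green move is an exit, marked won iff it leads into $X$, and
\item each red move is an exit, marked won iff it leads into $Y$.
\end{itemize}
There are no further exits. By \eqref{shrink}, the game $\G(X,Y)$ is $(k-1)$-narrow, so we can compute $f(X,Y)=\Win(\G(X,Y))$. Marking more exits as won can only help the system, so $f$ is monotone in both arguments.

For $Y\subseteq U$, the sequence $X_0=U$, $X_{j+1}=f(X_j,Y)$ decreases to a limit $g(Y)$, which satisfies $g(Y)=f(g(Y),Y)$. The function $g$ is monotone, so the sequence $Y_0=\varnothing$, $Y_{\ell+1}=g(Y_\ell)$ increases to a limit $Z$, which satisfies $Z=g(Z)$. Each sequence repeats a value within $|U|+1$ steps, which gives the bound on the number of calls. We set
\[
\Win(\G)=\{v:(v,\varnothing,\varnothing)\in Z\}.
\]

To play $\G$ from $v$, a player traces the play in $\M'$ from $(v,\varnothing,\varnothing)$ and divides it into \emph{phases}, starting a new phase after each colored move. In each phase, the player will follow a winning strategy in some game $\G(X,Y)$. This already wins every play that has a last phase. Indeed, if that phase ends in an exit of $\G$, the exit has the same mark in both games. If it lasts forever, it has no colored moves, so by Lemma~\ref{peel} the word read in it is good in $\M'$ iff it is good in $\M$, and the earlier phases do not affect goodness. It remains to consider plays with infinitely many phases. By Lemma~\ref{peel}, the system wins such a play iff it has finitely many red moves.

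Assume that $(v,\varnothing,\varnothing)\in Z$. In a phase that starts at $u\in Z$, the system takes the least $\ell$ with $u\in Y_{\ell+1}=f(Y_{\ell+1},Y_\ell)$, and follows its winning strategy from $u$ in $\G(Y_{\ell+1},Y_\ell)$. A green move that ends the phase leads into $Y_{\ell+1}$, and a red one leads into $Y_\ell$. So the next phase starts in $Z$, and $\ell$ never increases and drops after each red move. Hence there are finitely many red moves, and the system wins. Its memory is finite: it stores the current position, the position $u$, and the memory of the strategy for the current phase.

Assume now that $(v,\varnothing,\varnothing)\notin Z$, and let $X_0\supseteq X_1\supseteq\cdots$ be the sequence that converges to $g(Z)=Z$. In a phase that starts at $u\notin Z$, the environment takes the least $j$ with $u\notin X_{j+1}=f(X_j,Z)$, and follows its winning strategy from $u$ in $\G(X_j,Z)$. A red move that ends the phase leads outside $Z$, and a green one leads outside $X_j\supseteq Z$. So the next phase starts outside $Z$, and $j$ drops after each green move. Hence a play with infinitely many phases has infinitely many red moves, and the environment wins.
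\end{proof}

\subsection{The complexity of the problem}

\begin{thm}[Synthesis with privacy, LTL; \cite{KLS25}]\label{main}
Given $I$, $O$, LTL formulas $\varphi$ and $\psi$ over $I\cup O$, a function $\cost:I\cup O\to\Nat$, and a budget $b\in\Nat$, it is 2EXPTIME-complete to decide whether $\zug{\varphi,\psi,\cost,b}$ is realizable with privacy.
\end{thm}

\begin{proof}
For the upper bound, we try each of the at most $|\Sigma|$ sets $\Hid$ that fit the budget. By Lemma~\ref{nbw}, we have to decide whether some transducer realizes $L(\A_\Hid)$. Write $\A_\Hid=\zug{\Sigma,Q,q_0,\delta,\alpha}$ and $n=|Q|$.

Let $\G$ be the game without exits on the board of the subset construction: $V=2^Q$, $\rho(S,\sigma)=\delta(S,\sigma)$, and $\lambda(S)=S$. Along a path from $\{q_0\}$, the threads are exactly the suffixes of runs. So a word is good from $\{q_0\}$ iff $\A_\Hid$ accepts it. The game is $(n+1)$-narrow, and Lemma~\ref{games} applies. If $\{q_0\}\in\Win(\G)$, the strategy of the system is a transducer that realizes $L(\A_\Hid)$. Otherwise, the strategy of the environment forces every transducer to generate a rejected computation.

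The recursion has depth $n+1$, so all its boards have at most $N=2^n3^{n(n+1)}$ positions. Each call makes at most $(N+1)^2$ further calls, for a total of $2^{O(n^3)}$. The running time for one set $\Hid$ is therefore $2^{O(n^3)}\cdot|\Sigma|^{O(1)}$. Since $n=2^{O(|\varphi|+|\psi|)}$ and $|\Sigma|=2^{|I|+|O|}$, the whole algorithm runs in doubly exponential time.

For the lower bound, we recall the reduction of \cite{KLS25}. Given an LTL formula $\varphi$, add a fresh output signal $p$, take $\psi=p$, and let all costs and the budget be $0$. The secret is $\{p\}$-hidden in every word, and $\varphi$ does not mention $p$. So the resulting instance is realizable with privacy iff $\varphi$ is realizable, and Fact~\ref{hard} applies.
\end{proof}

The proof also constructs the system. Each level of the recursion multiplies the number of memory values by at most $N^2$, so the strategies can be built along with the winning sets, within the same asymptotic time bound.

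\begin{rem}[Multiple and conditional secrets, and a known specification]
For these variants from \cite{KLS25}, with all properties given in LTL, only the formula in Lemma~\ref{nbw} changes. A conditional secret $\zug{\theta,\psi}$ has to be $\Hid$-hidden in $w$ only when all words in $\noise(w)$ satisfy $\theta$. It is expressed by the conjunct $\theta'\rightarrow(\psi\leftrightarrow\neg\psi')$, where a prime again denotes the use of $\Hid'$. For several secrets, we use one conjunct and one copy of $\Hid$ for each. An observer who knows $\varphi$ considers only the words in $\noise(w)$ that satisfy it, and we use $\varphi\wedge\varphi'\wedge(\psi\leftrightarrow\neg\psi')$. In each case the formula has linear size, so the problem is in 2EXPTIME.
\end{rem}

\begin{rem}[The relation to determinization]
Lemma~\ref{peel} is itself a simple way to determinize. Peel the subset board $n+1$ times. By \eqref{shrink}, every move is colored at some level. By Lemma~\ref{peel}, a word is accepted iff the first level with infinitely many colored moves has finitely many red ones, and this is a parity condition. The proof above never has to reason about the levels together: Lemma~\ref{peel} treats one level, and the induction takes care of the rest.
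\end{rem}

\section{Directions for Future Research}

The shorter proof has a price in the exponent. For an NBW with $n$ states over a fixed alphabet, our recursion takes time $2^{O(n^3)}$, whereas determinization followed by a classical parity-game algorithm takes time $2^{O(n^2\log n)}$. The difference disappears in the doubly exponential bound of Theorem~\ref{main}, but would matter in an implementation. It comes from storing the $n+1$ pairs of sets independently. It would be interesting to know whether the pairs can be stored more compactly while keeping a proof that considers only one of them at a time.

\begin{thebibliography}{CJKLS17}

\bibitem[CJKLS17]{CJKLS17}
C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In \emph{Proc.\ STOC}, 2017.

\bibitem[EJ91]{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
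In \emph{Proc.\ FOCS}, 1991.

\bibitem[FKVW13]{FKVW13}
S.~Fogarty, O.~Kupferman, M.~Y. Vardi, and T.~Wilke.
Profile trees for B\"uchi word automata, with application to determinization.
In \emph{Proc.\ GandALF}, 2013. arXiv:1307.4471.

\bibitem[HP06]{HP06}
T.~A. Henzinger and N.~Piterman.
Solving games without determinization.
In \emph{Proc.\ CSL}, LNCS 4207, pages 395--410, 2006.

\bibitem[Kla91]{Kla91}
N.~Klarlund.
Progress measures for complementation of $\omega$-automata with applications to temporal logic.
In \emph{Proc.\ FOCS}, 1991.

\bibitem[KL22]{KL22}
O.~Kupferman and O.~Leshkowitz.
Synthesis of privacy-preserving systems.
In \emph{Proc.\ FSTTCS}, 2022.

\bibitem[KLS25]{KLS25}
O.~Kupferman, O.~Leshkowitz, and N.~Shamash Halevy.
Synthesis with privacy against an observer.
\emph{Logical Methods in Computer Science}, 21(3:12), 2025.

\bibitem[KV01]{KV01}
O.~Kupferman and M.~Y. Vardi.
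Weak alternating automata are not that weak.
\emph{ACM Transactions on Computational Logic}, 2(3):408--429, 2001.

\bibitem[KV05]{KV05}
O.~Kupferman and M.~Y. Vardi.
Safraless decision procedures.
In \emph{Proc.\ FOCS}, 2005.

\bibitem[LP19]{LP19}
C.~L\"oding and A.~Pirogov.
Determinization of B\"uchi automata: Unifying the approaches of Safra and Muller-Schupp.
In \emph{Proc.\ ICALP}, 2019. arXiv:1902.02139.

\bibitem[MH84]{MH84}
S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science}, 32:321--330, 1984.

\bibitem[Pit07]{Pit07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Logical Methods in Computer Science}, 3(3:5), 2007.

\bibitem[PR89]{PR89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{Proc.\ POPL}, 1989.

\bibitem[Ros92]{Ros92}
R.~Rosner.
\emph{Modular Synthesis of Reactive Systems}.
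PhD thesis, Weizmann Institute of Science, 1992.

\bibitem[Saf88]{Saf88}
S.~Safra.
On the complexity of $\omega$-automata.
In \emph{Proc.\ FOCS}, 1988.

\bibitem[Sch09]{Sch09}
S.~Schewe.
Tighter bounds for the determinisation of B\"uchi automata.
In \emph{Proc.\ FoSSaCS}, 2009.

\bibitem[VW94]{VW94}
M.~Y. Vardi and P.~Wolper.
Reasoning about infinite computations.
\emph{Information and Computation}, 115(1):1--37, 1994.

\end{thebibliography}

\end{document}
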